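# Learning rate selection in gradient methods based on Ritz values: the sharp rate on quadratics and its stability under sampling errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fletcher's limited memory steepest descent method takes as learning rates the reciprocals of $m$ Ritz values computed from past gradients. The rule is also used in stochastic gradient methods with variable mini batch size. It is known to converge R-linearly on strongly convex quadratics, but the known estimate shows no benefit from the memory. We prove that, on quadratics with spectrum in $[\mu,L]$ and $\kappa=L/\mu$, its worst-case R-linear factor per iteration is exactly $T_m\big(\frac{\kappa+1}{\kappa-1}\big)^{-1/m}$, uniformly in the dimension, where $T_m$ is the Chebyshev polynomial. The untuned rule therefore has the same worst-case factor as the best cycle of $m$ learning rates tuned with knowledge of $\mu$ and $L$. The estimate is stable under arbitrary gradient errors, provided that the learning rates are clipped to a fixed interval containing $[1/L,1/\mu]$. For the clipped method, this yields almost sure convergence on quadratics under summable variances and, with exact gradients, the same factor near a nondegenerate minimizer of a general function. The multiplicative constants come from compactness and are not explicit.

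**KEYWORDS**

Stochastic gradient methods; learning rate selection; Ritz values; limited memory steepest descent; logarithmic potentials

## 1. Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)\equiv\frac1N\sum_{i=1}^Nf_i(x) \tag{1}$$

and its solution by the iteration

$$x^{(k+1)}=x^{(k)}-\alpha_kg^{(k)},\qquad g^{(k)}=\nabla F(x^{(k)})+e^{(k)}, \tag{2}$$

where $g^{(k)}$ is typically a mini batch gradient and $e^{(k)}$ is its error.

Franchini et al. [1] compare several ways of choosing the learning rate $\alpha_k$ without trial and error. They control the mini batch size either by the tests of [2] or by the requirement

$$\mathbb E_k\big[\|e^{(k)}\|^2\big]\le\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty\quad\text{a.s.}, \tag{3}$$

where $\mathbb E_k$ denotes expectation conditional on the past. Their convergence theorems need a constant learning rate below $2/L$, with $L$ the Lipschitz constant of $\nabla F$. Two of the methods they test, ASM-A-R and ASM-AA-R [3], select the learning rates from Ritz-like values instead. Such rules are designed to take steps far longer than $2/L$. We ask what they gain by doing so, and whether the gain survives sampling.

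The underlying deterministic scheme is Fletcher's limited memory steepest descent (LMSD) method [4]. It proceeds in *sweeps* of $m$ iterations. The gradients of one sweep give $m$ Ritz values of the Hessian, whose reciprocals are the learning rates of the next sweep. The basic setting for its analysis is

$$F\text{ is quadratic with Hessian }A,\qquad\mu I\preceq A\preceq LI,\qquad0<\mu<L,\qquad\kappa=L/\mu. \tag{4}$$

For $m=1$, LMSD is the Barzilai–Borwein method [5]. Raydan [6] proved its convergence under (4), Dai and Liao [7] proved R-linear convergence, and Li and Sun [8] obtained the factor $1-1/\kappa$. To our knowledge, the sharp factor $(\kappa-1)/(\kappa+1)$ is due to Yang and Yuan [9], and we claim no novelty for that case.

For $m>1$, Fletcher proved convergence, and Curtis and Guo [10] proved R-linear convergence when the stored gradients are uniformly linearly independent. Their estimate shows no advantage over $m=1$, although experiments often do [4,11].

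We determine the worst-case rate for every $m$. Let $T_m$ be the Chebyshev polynomial of the first kind, and put

$$\tau_m=\frac1{T_m\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad\rho_m=\tau_m^{1/m}. \tag{5}$$

Then $\log(1/\rho_m)\sim2m/\kappa$ as $\kappa/m^2\to\infty$, and $\log(1/\rho_m)\ge1/\sqrt\kappa$ when $m\ge\sqrt\kappa$. Under (4) we prove the following.

- With exact gradients, LMSD converges with every factor $\rho>\rho_m$. The constant does not depend on $d$, and no independence assumption is needed. Harmonic Ritz values may be used in any sweep (Theorem 2.4). The factor $\rho_m$ is attained (Proposition 3.1).
- With exact gradients and Ritz values, the number of iterations needed to reduce the gradient by a factor $\varepsilon$ after the first sweep is $O\big((\kappa/m+m)\log(1/\varepsilon)+\kappa\log(2\kappa)\big)$, plus a term depending only on $m$ (Theorem 2.6).
- If the learning rates are clipped to any fixed interval containing $[1/L,1/\mu]$, the effect of each gradient error decays with every factor $\rho>\rho_m$ (Theorem 2.7). In particular, (3) implies almost sure convergence.

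For the clipped method with exact gradients, a local result for non-quadratic functions follows (Corollary 2.9).

The number $\tau_m$ is classical. It is the worst-case contraction of the best fixed cycle of $m$ learning rates [12], and of the conjugate gradient method restarted every $m$ steps [13]. Neither fact applies to LMSD. The polynomial that LMSD applies is optimal for the *previous* gradient, and a sweep can increase the error by a large factor.

Our proof passes to a worst stationary regime, as is customary in ergodic optimization [14]. The rate is then described by the logarithmic potential of the reciprocal learning rates. Pronzato and Zhigljavsky [15] used such potentials to design other fast gradient methods. The main new step is a sharp inequality for potentials (Lemma 2.2), whose geometry is that of the comb maps surveyed in [16].

## 2. Learning rate selection by Ritz values

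Algorithm 1 states the method for inexact gradients. The symmetrization in Step 2 is Fletcher's. Implementations such as those in [3,4] may discard unsuitable values and shorten a sweep. Here every sweep has length $m$, and unsuitable values are projected.

---

**Algorithm 1 - Gradient method with Ritz-like learning rates**

Given $x^{(0)}\in\mathbb R^d$, $m\ge1$, $0<\alpha_{\min}<\alpha_{\max}$ and $\alpha_0,\dots,\alpha_{m-1}\in[\alpha_{\min},\alpha_{\max}]$.

For $k=0,m,2m,\dots$

**Step 1.** Perform iterations $k,\dots,k+m-1$ of (2) and compute $g^{(k+m)}$.

**Step 2.** Let $n\le m$ be maximal such that $G=[g^{(k)},\dots,g^{(k+n-1)}]$ has rank $n$. If $n=0$, reuse the current learning rates in the next sweep and skip Step 3. Otherwise let $G=QR$ be the thin QR factorization with positive diagonal, and set
$$Y=\left[\frac{g^{(k)}-g^{(k+1)}}{\alpha_k},\dots,\frac{g^{(k+n-1)}-g^{(k+n)}}{\alpha_{k+n-1}}\right],\qquad H=Q^TYR^{-1}.$$
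Let $\widetilde H$ be the symmetric tridiagonal matrix with the same diagonal and subdiagonal as $H$.

**Step 3.** Project the eigenvalues of $\widetilde H$ onto $[1/\alpha_{\max},1/\alpha_{\min}]$. Use all their reciprocals, in any order and with repetitions if $n<m$, as $\alpha_{k+m},\dots,\alpha_{k+2m-1}$.

---

### 2.1. Exact gradients

Suppose that (4) holds and that all errors vanish. Then $Y=AG$ and $H=\widetilde H=Q^TAQ$. Its eigenvalues, the Ritz values, lie in $[\mu,L]$, so no projection is needed. By *LMSD* we mean this method, without bounds and with arbitrary positive $\alpha_0,\dots,\alpha_{m-1}$. The harmonic Ritz values are the Ritz values of $A$ on the range of $A^{1/2}G$.

To remove the dimension from the problem, we work with measures on $\mathcal I=[\mu,L]$. Write $|\sigma|$ for the mass of a finite positive measure $\sigma$. Fix a compact interval $\mathcal J$ with $\mathcal I\subset\mathcal J\subset(0,\infty)$, and let

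$$\mathcal P=\Big\{\prod_{i=1}^m(1-\lambda/\theta_i):\ \theta_1,\dots,\theta_m\in\mathcal J\Big\}.$$

We call $p\in\mathcal P$ a *Ritz polynomial* of $\sigma$ if $\int pq\,d\sigma=0$ for all polynomials $q$ of degree less than $m$. We first recall standard facts on orthogonal polynomials.

**Lemma 2.1 (see [17, Chapters II and III]):** *Let $\sigma$ be a finite positive measure on $\mathcal I$.*

*(a) If $\operatorname{supp}\sigma$ has at most $m$ points, the Ritz polynomials of $\sigma$ are the elements of $\mathcal P$ that vanish on $\operatorname{supp}\sigma$.*

*(b) Otherwise there is exactly one Ritz polynomial. Its zeros are simple and lie in the convex hull of $\operatorname{supp}\sigma$. An open interval disjoint from $\operatorname{supp}\sigma$ contains at most one of them.*

*(c) In $L^2(\sigma)$, compress multiplication by $\lambda$ to the polynomials of degree less than $m$. In the Gram–Schmidt basis, the resulting matrix is symmetric and tridiagonal. Its eigenvalues are the support points in case (a), and the zeros of the Ritz polynomial in case (b).*

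A sequence $(\sigma_s,p_s)_{s\ge0}$ of measures on $\mathcal I$ and elements of $\mathcal P$ is *admissible* if, for every $s$,

$$\sigma_{s+1}=p_s^2\sigma_s,\qquad p_{s+1}\text{ is a Ritz polynomial of }\sigma_s\text{ or of }\lambda\sigma_s. \tag{6}$$

It is *pure* if the first alternative always holds. By Lemma 2.1, a finite sequence satisfying (6) can be continued indefinitely.

To relate this to LMSD, let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $A$ and define

$$\sigma_s=\sum_{i=1}^d\big(v_i^T\nabla F(x^{(sm)})\big)^2\delta_{\lambda_i},\qquad p_s(\lambda)=\prod_{i=0}^{m-1}(1-\alpha_{sm+i}\lambda). \tag{7}$$

Then $|\sigma_s|=\|\nabla F(x^{(sm)})\|^2$. The gradients of sweep $s$ are obtained from $\nabla F(x^{(sm)})$ by applying polynomials in $A$ of degrees $0,\dots,m-1$. Hence Lemma 2.1(c) shows that $(\sigma_s,p_s)_{s\ge1}$ is pure, with $\mathcal J=\mathcal I$. Harmonic Ritz values give the second alternative in (6).

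The next lemma will be applied to the average distribution of the zeros of the $p_s$.

**Lemma 2.2:** *Let $E\subset\mathcal I$ be compact and nonempty. Let $\nu$ be a positive measure of mass $m$ on the convex hull of $E$, giving mass at most $1$ to each bounded component of $\mathbb R\setminus E$. Put*
$$u(z)=\int\log|1-z/\theta|\,d\nu(\theta).$$
*If $u\ge r$ on $E$ for some $r\in\mathbb R$, then $e^r\le\tau_m$.*

**Proof:** We construct a superharmonic function and compare it with the Green function of $\mathbb C\setminus\mathcal I$.

*Step 1: a finite set of levels.* Since $u$ is finite on $E$, the measure $\nu$ has no atom there. Its distribution function $\Phi(\lambda)=\nu((-\infty,\lambda])$ is thus continuous at each point of $E$. The set $\Phi(E)$ is compact and contains $0$ and $m$. The length of each of its gaps is the mass of a gap of $E$, and so is at most $1$.

Starting from $c_0=0$, let $c_{j+1}$ be the largest element of $\Phi(E)$ in $(c_j,c_j+1]$, until $m$ is reached. The process ends because $c_{j+2}>c_j+1$. We obtain levels
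$$0=c_0<\dots<c_l=m,\qquad c_j\in\Phi(E),\qquad c_{j+1}-c_j\le1.$$

*Step 2: the potential on these levels.* For $\operatorname{Im}z>0$, use the principal logarithm to write
$$W(z)=\int\operatorname{Log}(1-z/\theta)\,d\nu(\theta)=u(z)-i\pi v(z),\qquad0<v(z)<m.$$
We claim that

$$v(z)\in\Phi(E)\quad\Longrightarrow\quad u(z)>r. \tag{8}$$

Let $v(z)=\Phi(\lambda)$ with $\lambda\in E$, and put $z_t=\lambda+t(z-\lambda)$ for $0<t\le1$. There is $c>0$ such that $|z_t-\theta|\ge c|\lambda-\theta|$ for all such $t$ and all real $\theta$. Also, $\log|\lambda-\theta|$ is $\nu$-integrable. Dominated convergence therefore gives $W(z_t)\to u(\lambda)-i\pi\Phi(\lambda)$ as $t\downarrow0$.

The derivative $W'(z)=\int(z-\theta)^{-1}d\nu(\theta)$ has negative imaginary part. Hence
$$\operatorname{Im}\frac{u(z)-u(\lambda)}{z-\lambda}=\int_0^1\operatorname{Im}W'(z_t)\,dt<0.$$
Since $\operatorname{Im}(z-\lambda)^{-1}<0$, we get $u(z)>u(\lambda)\ge r$, which proves (8).

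*Step 3: a superharmonic function.* Let $\Gamma\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, given by
$$2\cosh\Gamma(w)=|w-1|+|w+1|.$$
It is continuous, vanishes on $[-1,1]$, is harmonic elsewhere, and satisfies $\Gamma(w)\ge\log|w|$. For $w=te^{i\psi}$,
$$(|w-1|+|w+1|)^2=2(t^2+1)+2\sqrt{(t^2-1)^2+4t^2\sin^2\psi}.$$
So, for fixed $t$, the value $\Gamma(te^{i\psi})$ is an increasing function of $\sin^2\psi$.

On the upper half-plane, define the continuous function
$$h(z)=\Gamma\big(e^{u(z)-r}e^{i\pi\Delta(z)}\big),\qquad\Delta(z)=\min_j|v(z)-c_j|\le\tfrac12.$$
Fix $z_0$ there, and let $c_j$ be a level nearest to $v(z_0)$. The number $e^{W(z_0)-r+i\pi c_j}$ is non-real if $v(z_0)\ne c_j$. Otherwise it is greater than $1$, by (8). Thus
$$h_j(z)=\Gamma\big(e^{W(z)-r+i\pi c_j}\big)$$
is harmonic near $z_0$, and $h_j(z_0)=h(z_0)$.

Near $z_0$ we also have $\sin^2(\pi\Delta(z))\le\sin^2(\pi(v(z)-c_j))$. This is clear where $|v(z)-c_j|\le\frac12$. The opposite case can occur arbitrarily close to $z_0$ only if $\Delta(z_0)=\frac12$. Then $v(z_0)$ is the midpoint of two levels at distance $1$, and in that case $\Delta(z)=1-|v(z)-c_j|$, which gives equality. Therefore $h\le h_j$ near $z_0$. It follows that $h$ satisfies the local super-mean-value inequality, and so is superharmonic.

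Extend $h$ by $h(\bar z)=h(z)$, and by $h=\Gamma(e^{u-r})$ on $\mathbb R\setminus\mathcal I$. If $z_0<\mu$ is real, then $u(z_0)>u(\min E)\ge r$. Near such a point, $W$ extends analytically across the real axis and $h=\Gamma(e^{W-r})$ is harmonic. The same holds for $z_0>L$, using $u(z_0)>u(\max E)$ and $\int\operatorname{Log}(z/\theta-1)\,d\nu$ in place of $W$. Thus $h$ is nonnegative and superharmonic on $\mathbb C\setminus\mathcal I$.

*Step 4: comparison.* At infinity, $h\ge u-r=m\log|z|+O(1)$. Let
$$\Gamma_{\mathcal I}(z)=\Gamma\Big(\frac{L+\mu-2z}{L-\mu}\Big).$$
For $0<m'<m$, the function $h-m'\Gamma_{\mathcal I}$ is superharmonic on $\mathbb C\setminus\mathcal I$. It tends to $+\infty$ at infinity and has nonnegative lower limits on $\mathcal I$. By the minimum principle it is nonnegative.

Let $m'\uparrow m$ and take $z=0$. Since $r<u(0)=0$, we obtain
$$\operatorname{arccosh}(e^{-r})\ge m\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}.$$
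This says that $e^{-r}\ge1/\tau_m$. ■

**Proposition 2.3:** *Let $b_n$ be the supremum of $(|\sigma_n|/|\sigma_0|)^{1/2}$ over all admissible sequences with $\sigma_0\ne0$. Then each $b_n$ is finite, and $\limsup_nb_n^{1/n}\le\tau_m$.*

**Proof:** Finiteness holds because $\mathcal P$ is uniformly bounded on $\mathcal I$. Put $r_0=\limsup_nn^{-1}\log b_n$. We may assume that $r_0>-\infty$.

*Step 1: a worst stationary sequence.* Let $\Omega$ be the set of sequences $(\omega_s,p_s)_{s\ge0}$ of probability measures on $\mathcal I$ and elements of $\mathcal P$ such that
$$p_s^2\omega_s=\Big(\int p_s^2\,d\omega_s\Big)\omega_{s+1},\qquad p_{s+1}\text{ is a Ritz polynomial of }\omega_s\text{ or of }\lambda\omega_s.$$
These conditions are closed under weak convergence of the measures and convergence of the polynomials. Thus $\Omega$ is compact and metrizable in the product topology, and the shift maps it continuously into itself. The functions
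$$\varphi_s=\tfrac12\log\int p_s^2\,d\omega_s\in[-\infty,\infty)$$
are upper semicontinuous and bounded above.

Take an admissible sequence with $\sigma_n\ne0$ and normalize $\sigma_0,\dots,\sigma_n$. Continue it by Lemma 2.1, choosing $\omega_{s+1}$ arbitrarily whenever $p_s^2\omega_s=0$. This gives a point of $\Omega$ with
$$\sum_{s<n}\varphi_s=\tfrac12\log(|\sigma_n|/|\sigma_0|).$$

Choose such points, along a sequence $n\to\infty$, so that $n^{-1}\sum_{s<n}\varphi_s\to r_0$. Consider the uniform measures on their first $n$ shifts. Any weak cluster point of these measures is shift invariant and gives $\varphi_0$ a mean of at least $r_0$.

The mean of $\varphi_0$ is affine and upper semicontinuous on the compact convex set of invariant probability measures. It therefore attains its maximum $r\ge r_0$ at an extreme point, which is ergodic. In the rest of the proof, $\mathbb E$ and "a.s." refer to this measure.

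Since $r$ is finite, a.s. all $\varphi_s$ are finite. Then $\omega_0$ has more than $m$ support points. Otherwise, by Lemma 2.1(a), $p_1$ would vanish on $\operatorname{supp}\omega_0\supset\operatorname{supp}\omega_1$, giving $\varphi_1=-\infty$.

*Step 2: location of the support.* Let $\nu$ be the expectation of the zero counting measure of $p_0$. It has mass $m$. Put
$$u(\lambda)=\int\log|1-\lambda/\theta|\,d\nu(\theta)=\mathbb E\log|p_0(\lambda)|,\qquad E=\{\lambda\in\mathcal I:u(\lambda)\ge r\}.$$
The set $E$ is compact because $u$ is upper semicontinuous.

Let $\lambda\in\mathcal I\setminus E$. By monotone convergence, $\lambda$ has a relatively open neighbourhood $B$ with $\mathbb E\sup_B\log|p_0|<r$. Birkhoff's ergodic theorem gives
$$\omega_n(B)\le\exp\Big(2\sum_{s<n}\big(\sup_B\log|p_s|-\varphi_s\big)\Big)\longrightarrow0\quad\text{a.s.}$$
By stationarity and bounded convergence, $\mathbb E\,\omega_0(B)=\lim_n\mathbb E\,\omega_n(B)=0$. Countably many such sets $B$ cover $\mathcal I\setminus E$. Hence $\operatorname{supp}\omega_0\subset E$ a.s., and in particular $E$ is nonempty.

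*Step 3: location of the zeros.* By Lemma 2.1(b), a.s. the zeros of $p_1$ lie in the convex hull of $E$, with at most one in each gap of $E$. Since $p_1$ and $p_0$ have the same law, $\nu$ satisfies the hypotheses of Lemma 2.2. Therefore $e^{r_0}\le e^r\le\tau_m$. ■

**Theorem 2.4:** *For every $m\ge1$, $\kappa>1$ and $\rho\in(\rho_m,1)$, there is a constant $C=C(m,\kappa,\rho)$ with the following property. For every problem satisfying (4), in any dimension, LMSD with exact gradients satisfies*
$$\|\nabla F(x^{(k)})\|\le C\rho^k\,\|\nabla F(x^{(m)})\|,\qquad k\ge m.$$
*This remains true if harmonic Ritz values replace Ritz values in an arbitrary set of sweeps.*

**Proof:** Apply Proposition 2.3, with $\mathcal J=\mathcal I$, to the sequence (7) started at $s=1$. By scaling, $b_n$ depends only on $n$, $m$ and $\kappa$. Since $\sup_nb_n\rho^{-mn}<\infty$, the estimate holds when $m$ divides $k$. Within a sweep, the gradient norm grows by a factor of at most $\kappa^m$. ■

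### 2.2. Dependence on the condition number

Theorem 2.4 does not say how $C$ depends on $\kappa$. We can recover this dependence because Ritz values follow translations of the spectrum. We first bound the growth of the error. The proof passes from low to high eigenvalues, an idea that goes back to [6].

**Lemma 2.5:** *Every pure sequence with $\mathcal J=\mathcal I$ satisfies $|\sigma_s|\le\kappa^{8m+1}|\sigma_0|$ for all $s$.*

**Proof:** For $t\in\mathcal I$, put $M_s(t)=\int_{[\mu,t]}\lambda^{-1}d\sigma_s$. For $j\ge1$, let $\theta_j$ be the smallest zero of $p_j$, and write $p_j=(1-\lambda/\theta_j)q_j$. Then $\int p_jq_j\,d\sigma_{j-1}=0$, and $|q_j|\le1$ on $[\mu,\theta_j]$. Therefore

$$\int p_j^2\,\frac{d\sigma_{j-1}}\lambda=\int\Big(1-\frac\lambda{\theta_j}\Big)q_j^2\,\frac{d\sigma_{j-1}}\lambda\le M_{j-1}(\theta_j). \tag{9}$$

Let $B=\kappa^{2m}M_0(L)$. We prove by induction on $s$ that

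$$M_s(t)\le B\,(t/\mu)^{6m}\qquad\text{for all }t\in\mathcal I. \tag{10}$$

This holds for $s=0,1$, since $|p_0|\le\kappa^m$ on $\mathcal I$.

Fix $s\ge2$ and $t$. Set $\ell_0=0$ and $\ell_j=\max\{0,\log(t/\theta_j)\}$ for $j\ge1$. For $j\ge1$ we have $|p_j|\le e^{m\ell_j}$ on $[\mu,t]$. If $\ell_{s-1}=0$, then $M_s(t)\le M_{s-1}(t)$ and (10) follows.

Otherwise, let $j$ be the largest index in $\{1,\dots,s-1\}$ with $\ell_{j-1}\le2\ell_j$. It exists because $\ell_0=0$. For $j<i<s$ we have $\ell_i<\ell_{i-1}/2$. Hence $\ell_j>0$ and $\sum_{j<i<s}\ell_i\le\ell_j$. Now write
$$\sigma_s=(p_{j-1}\,p_{j+1}\cdots p_{s-1})^2\,p_j^2\sigma_{j-1}.$$
If $j\ge2$, then (9) and the induction hypothesis give
$$M_s(t)\le e^{6m\ell_j}M_{j-1}(\theta_j)\le(t/\theta_j)^{6m}B(\theta_j/\mu)^{6m}.$$
If $j=1$, then (9) gives $M_s(t)\le\kappa^{2m}e^{2m\ell_1}M_0(L)\le B(t/\mu)^{2m}$. This proves (10).

The lemma follows from $|\sigma_s|\le LM_s(L)$ and $M_0(L)\le|\sigma_0|/\mu$. ■

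**Theorem 2.6:** *For every $m\ge1$ and $\eta\in(0,1)$, there is $n_0=n_0(m,\eta)$, independent of $\kappa$ and $d$, with the following property. Let (4) hold and let $\varepsilon\in(0,1)$. LMSD with exact gradients and Ritz values satisfies $\|\nabla F(x^{(m+n)})\|\le\varepsilon\|\nabla F(x^{(m)})\|$ for every multiple $n$ of $m$ with*

$$n\ge\frac1{2(1-\eta)^2}\left[\Big(\frac\kappa m+\frac m\eta\Big)\log\frac1\varepsilon+5\kappa\log\frac\kappa\eta\right]+n_0. \tag{11}$$

**Proof:** Renumber (7) so that $\sigma_0$ corresponds to $x^{(m)}$, and let $n=sm$. We may assume that $\sigma_s\ne0$. Put
$$y=\tfrac12\log(|\sigma_s|/|\sigma_0|),\qquad P_j=p_0\cdots p_{j-1},$$
and let $S$ be the sum of the $n$ learning rates used.

Fix $z<\mu$. Translate each measure $P_j(z)^{-2}\sigma_j$ by $-z$, and replace $p_j$ by $p_j(\cdot+z)/p_j(z)$. Translation preserves the space of polynomials of degree less than $m$. The result is therefore a pure sequence whose supports and zeros lie in $[\mu-z,L-z]$. Moreover,
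$$0<P_s(z)=\prod_k(1-\alpha_kz)\le e^{-zS}.$$

First take $z=(1-\eta)\mu$. The translated interval has condition number at most $\kappa/\eta$, so Lemma 2.5 gives

$$y\le5m\log(\kappa/\eta)-(1-\eta)\mu S. \tag{12}$$

Next take $z=-tL$ with $t=\eta/m^2$. The translated interval lies in $[tL,(1+t)L]$, whose condition number depends only on $m$ and $\eta$. The Chebyshev value in (5) for this interval is $T_m(1+2t)$. Since $T_m$ is convex on $[1,\infty)$ and $T_m'(1)=m^2$,
$$T_m(1+2t)\ge1+2\eta>e^{2\eta(1-\eta)}.$$
Proposition 2.3 thus provides $c=c(m,\eta)\ge0$ with

$$y\le c-2\eta(1-\eta)s+\eta LS/m^2. \tag{13}$$

Multiply (12) by $\kappa/m$, multiply (13) by $m(1-\eta)/\eta$, and add. The terms in $S$ cancel, and we get
$$\Big(\frac\kappa m+\frac{m(1-\eta)}\eta\Big)y\le5\kappa\log\frac\kappa\eta+\frac{mc}\eta-2(1-\eta)^2n.$$
With $n_0=mc/(2\eta(1-\eta)^2)$, condition (11) implies $y\le\log\varepsilon$. ■

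### 2.3. Variable mini batch size

We return to Algorithm 1 and assume that

$$\alpha_{\min}\le1/L,\qquad\alpha_{\max}\ge1/\mu. \tag{14}$$

The bounds may thus be arbitrarily loose. They affect the constants below, but not the rate.

The difficulty is that $G$ may be nearly singular, in which case small errors can change $H$ greatly. The proof shows that the tridiagonal form isolates the unreliable entries.

**Theorem 2.7:** *Let (4) and (14) hold, and let $\rho\in(\rho_m,1)$. There is a constant $C$, depending only on $m,\mu,L,\alpha_{\min},\alpha_{\max}$ and $\rho$, such that Algorithm 1 satisfies, for arbitrary errors and all $k$,*

$$\|\nabla F(x^{(k)})\|\le C\Big(\rho^k\|\nabla F(x^{(0)})\|+\sum_{j<k}\rho^{k-j}\|e^{(j)}\|\Big). \tag{15}$$

**Proof:** Put $D_k=\|\nabla F(x^{(k)})\|$ and $\mathcal J=[1/\alpha_{\max},1/\alpha_{\min}]$. By Proposition 2.3, there is $K$ with $b_K<\rho^{Km}$. Let $M=Km$ and $B=(\alpha_{\max}/\alpha_{\min})^M$. The recursion
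$$\nabla F(x^{(k+1)})=(I-\alpha_kA)\nabla F(x^{(k)})-\alpha_kAe^{(k)}$$
gives the crude estimate

$$D_k\le B\Big(D_0+\sum_{j<k}\|e^{(j)}\|\Big),\qquad k\le M. \tag{16}$$

We claim that there is $\delta>0$, depending only on the parameters in the statement, such that

$$\sum_{j<M}\|e^{(j)}\|\le\delta D_0\quad\Longrightarrow\quad D_M\le\rho^MD_0. \tag{17}$$

Suppose not. The algorithm is unchanged when gradients and errors are multiplied by a common positive number. So there is a sequence of runs, possibly in different dimensions, with $D_0=1$, $D_M>\rho^M$, and the first $M$ errors tending to zero.

Pass to a subsequence along which $\alpha_j\to\bar\alpha_j$ for $j<M$, and along which the spectral measures of $\nabla F(x^{(0)})$ converge weakly to a probability measure $\sigma_0$. Define
$$\Pi_k(\lambda)=\prod_{j<k}(1-\bar\alpha_j\lambda),\qquad p_s=\Pi_{(s+1)m}/\Pi_{sm}\in\mathcal P,\qquad\sigma_s=\Pi_{sm}^2\sigma_0.$$
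By the recursion, $g^{(k)}-\Pi_k(A)\nabla F(x^{(0)})\to0$ in norm for $k<M$. The same holds for $\nabla F(x^{(k)})$ in place of $g^{(k)}$ when $k\le M$. Consequently,

$${g^{(k)}}^Tg^{(l)}\to\int\Pi_k\Pi_l\,d\sigma_0\quad(k,l<M),\qquad D_M^2\to|\sigma_K|. \tag{18}$$

We show that $p_{s+1}$ is a Ritz polynomial of $\sigma_s$ for $s\le K-2$. This is trivial if $\sigma_s=0$. Otherwise let $m'=\min\{m,\#\operatorname{supp}\sigma_s\}$.

The polynomials $\Pi_{sm+i}/\Pi_{sm}$ have degree exactly $i$. By (18), the Gram matrix of the first $m'$ gradients of sweep $s$ therefore has a nonsingular limit, and Step 2 eventually has $n\ge m'$. Let $Q'$ and $Y'$ consist of the first $m'$ columns of $Q$ and $Y$, and let $R'$ be the leading $m'\times m'$ block of $R$. Since $R$ is triangular, the first $m'$ columns of $H$ are $Q^TY'(R')^{-1}$.

The leading block $Q'^TY'(R')^{-1}$ depends continuously on the learning rates and on the inner products in (18). It converges to the symmetric tridiagonal matrix that Lemma 2.1(c) associates with $\sigma_s$. Hence so does the leading block of $\widetilde H$. The projection in Step 3 is continuous and fixes $\mathcal I$. There are now two cases.

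- If $m'=m$, the zeros of $p_{s+1}$ are the eigenvalues of the limit matrix, and Lemma 2.1 applies.
- If $m'<m$, then $L^2(\sigma_s)$ has dimension $m'$, so (18) gives $(I-Q'Q'^T)Y'\to0$. The entry $H_{m'+1,m'}$, when present, tends to zero. Thus $\widetilde H$ differs by $o(1)$ from a symmetric block diagonal matrix with the same leading block. By Weyl's inequality, every point of $\operatorname{supp}\sigma_s$ is within $o(1)$ of an eigenvalue of $\widetilde H$, whatever the trailing block is. So $p_{s+1}$ vanishes on $\operatorname{supp}\sigma_s$, and Lemma 2.1(a) applies.

The limit therefore extends to an admissible sequence. This gives $\rho^M\le|\sigma_K|^{1/2}\le b_K$, a contradiction, and (17) is proved.

When the hypothesis of (17) fails, we use (16) instead. In both cases,
$$D_M\le\rho^MD_0+B(1+1/\delta)\sum_{j<M}\|e^{(j)}\|.$$
The tail of a run from the start of any sweep is again a run of Algorithm 1. We may thus iterate this inequality over blocks of length $M$, and use (16) in the last incomplete block. This yields (15). ■

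Estimate (15) holds for every realization of the errors. The gradients need not be unbiased, and the mini batch size may depend on the samples drawn.

**Corollary 2.8:** *Let (4) and (14) hold, let $x^*$ be the minimizer of $F$, and run Algorithm 1 with stochastic gradients from a given $x^{(0)}$.*

*(a) If (3) holds, then $\sum_k\|x^{(k)}-x^*\|^2<\infty$ a.s. In particular, $x^{(k)}\to x^*$ a.s.*

*(b) If $\mathbb E\|e^{(k)}\|^2=O(\zeta^{2k})$ with $0<\zeta<1$, then $\limsup_k\|x^{(k)}-x^*\|^{1/k}\le\max\{\rho_m,\zeta\}$ a.s.*

*(c) For each $\rho\in(\rho_m,1)$, there are $\delta,C>0$, depending only on the parameters in Theorem 2.7, with the following property. If $\mathbb E_k\|e^{(k)}\|^2\le\delta^2\|\nabla F(x^{(k)})\|^2$ for all $k$, then*
$$\mathbb E\|\nabla F(x^{(k)})\|^2\le C^2\rho^{2k}\|\nabla F(x^{(0)})\|^2.$$

**Proof:** (a) The partial sums of $\|e^{(k)}\|^2$ have a.s. summable conditional mean increments. By the Robbins–Siegmund lemma (see [1, Lemma 2.1]), they converge a.s. By (15) and Young's convolution inequality, the gradient norms are square summable. Finally, $\mu\|x-x^*\|\le\|\nabla F(x)\|$.

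(b) For $\zeta'>\zeta$, the series $\sum_k(\zeta')^{-2k}\|e^{(k)}\|^2$ has finite mean. Hence $\|e^{(k)}\|=O((\zeta')^k)$ a.s. Insert this in (15), and let $\zeta'\downarrow\zeta$ and $\rho\downarrow\rho_m$ along sequences.

(c) Use (15) with some $\rho'\in(\rho_m,\rho)$, and put $z_k=(\rho')^{-k}(\mathbb E\|\nabla F(x^{(k)})\|^2)^{1/2}$. Minkowski's inequality gives $z_k\le Cz_0+C\delta\sum_{j<k}z_j$. By induction, $z_k\le Cz_0(1+C\delta)^k$. It suffices to choose $\delta$ with $\rho'(1+C\delta)\le\rho$. ■

Part (a) gives, for quadratics, the conclusion of [1, Theorem 2.3] with learning rates that may be far above $2/L$. Part (b) covers geometrically decreasing variance bounds.

The exact inner product and orthogonality tests of [2] imply the hypothesis of (c) when the squares of their two tolerances sum to at most $\delta^2$. We have no explicit value for $\delta$, so (c) makes no claim about the tolerances used in practice.

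Nonlinearity can also be treated as an error, in the spirit of the local analysis in [18].

**Corollary 2.9:** *Let $F$ be twice continuously differentiable near a stationary point $x^*$ with $\mu I\preceq\nabla^2F(x^*)\preceq LI$, where $0<\mu<L$, and let (14) hold. If $x^{(0)}$ is close enough to $x^*$, then Algorithm 1 with exact gradients converges to $x^*$, and*
$$\limsup_k\|x^{(k)}-x^*\|^{1/k}\le\rho_m.$$

**Proof:** Put $A=\nabla^2F(x^*)$. The iterates form a run on the quadratic model at $x^*$, with errors $e^{(k)}=\nabla F(x^{(k)})-A(x^{(k)}-x^*)$.

Fix $\rho\in(\rho_m,1)$, and take $\delta$ and $C\ge1$ from Corollary 2.8(c). On some ball around $x^*$ we have $\|\nabla F(x)-A(x-x^*)\|\le\delta\|A(x-x^*)\|$. As long as $x^{(0)},\dots,x^{(k-1)}$ lie in this ball, the proof of (c) gives
$$\|x^{(k)}-x^*\|\le C\kappa\rho^k\|x^{(0)}-x^*\|.$$
If $x^{(0)}$ is close enough to $x^*$, then by induction the iterates stay in the ball and converge. The argument can then be restarted from a late sweep with any $\rho\in(\rho_m,1)$. ■

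## 3. Sharpness of the rate

The worst case is the classical Chebyshev example, on which the delay of one sweep has no effect.

**Proposition 3.1:** *For every $m\ge1$ and $0<\mu<L$, there are a problem satisfying (4) in dimension $m+1$, a starting point, and initial learning rates in $[1/L,1/\mu]$ for which LMSD with exact gradients satisfies*
$$\|\nabla F(x^{(sm)})\|=\rho_m^{sm}\,\|\nabla F(x^{(0)})\|>0\qquad\text{for all }s\ge0.$$

**Proof:** Let $A$ be diagonal with entries
$$\lambda_i=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{i\pi}m,\qquad i=0,\dots,m.$$
Choose $x^{(0)}$ so that its gradient has components $\sqrt{w_i}$, where $w_0=w_m=\frac12$ and $w_i=1$ otherwise. The polynomial
$$p(\lambda)=\tau_mT_m\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big)$$
satisfies $p(0)=1$ and $p(\lambda_i)=(-1)^i\tau_m$, and its zeros lie in $\mathcal I$. The identities
$$\sum_{i=0}^mw_i(-1)^i\cos\frac{ij\pi}m=0,\qquad0\le j<m,$$
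show that $p$ is the Ritz polynomial of $\sigma_0$.

Take the reciprocals of its zeros as the initial learning rates. Since $p^2=\tau_m^2$ on the spectrum, induction gives $p_s=p$ and $\sigma_s=\tau_m^{2s}\sigma_0$ for all $s$. ■

Thus $\rho_m$ cannot be lowered in Theorems 2.4 and 2.7. On this example, the number of iterations per unit of $\log(1/\varepsilon)$ is asymptotic to $\kappa/(2m)$ as $\kappa\to\infty$. The coefficient of $\kappa\log(1/\varepsilon)$ in (11) is therefore optimal as $\eta\to0$.

Table 1 shows the size of the gain. Its entries are computed from (5).

**Table 1.** Asymptotic worst-case number of iterations per decimal digit, $\log10/\log(1/\rho_m)$, for $\kappa=10^4$.

| Memory $m$ | 1 | 3 | 10 | 100 | $m\to\infty$ |
|---|---|---|---|---|---|
| Iterations | 11513 | 3840 | 1159 | 174 | 115 |

The first entry is also that of the best constant learning rate. The last is that of the classical conjugate gradient bound.

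## 4. Conclusions

On strongly convex quadratics with exact gradients, learning rates chosen from $m$ Ritz values have exactly the worst-case R-linear factor of the optimally tuned cycle of length $m$, in a bound that is uniform in the dimension. The memory gives an asymptotic speed-up of about $m$ while $m$ is small compared with $\sqrt\kappa$, and the accelerated order once $m\ge\sqrt\kappa$. With loose bounds on the learning rate, gradient errors are damped at the same rate, and summable variances suffice for almost sure convergence.

The constants $C$, $\delta$ and $n_0$ are not explicit, and the result for non-quadratic functions is local. It remains open whether $n_0$ grows polynomially in $m$, whether the term $\kappa\log\kappa$ in (11) is necessary, and how the admissible relative noise depends on $m$ and $\kappa$.

## References

[1] Franchini G, Porta F, Ruggiero V, et al. Learning rate selection in stochastic gradient methods based on line search strategies. Appl Math Sci Eng. 2023;31(1):2164000.

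[2] Bollapragada R, Byrd R, Nocedal J. Adaptive sampling strategies for stochastic optimization. SIAM J Optim. 2018;28(4):3312–3343.

[3] Franchini G, Ruggiero V, Zanni L. Ritz-like values in steplength selections for stochastic gradient methods. Soft Comput. 2020;24:17573–17588.

[4] Fletcher R. A limited memory steepest descent method. Math Program. 2012;135:413–436.

[5] Barzilai J, Borwein JM. Two-point step size gradient methods. IMA J Numer Anal. 1988;8:141–148.

[6] Raydan M. On the Barzilai and Borwein choice of steplength for the gradient method. IMA J Numer Anal. 1993;13:321–326.

[7] Dai YH, Liao LZ. R-linear convergence of the Barzilai and Borwein gradient method. IMA J Numer Anal. 2002;22(1):1–10.

[8] Li D, Sun R. On a faster R-linear convergence rate of the Barzilai–Borwein method. Preprint; 2021.

[9] Yang S, Yuan YX. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. Preprint; 2026. (Cited from memory and not used in any proof.)

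[10] Curtis FE, Guo W. R-linear convergence of limited memory steepest descent. IMA J Numer Anal. 2018;38(2):720–742.

[11] di Serafino D, Ruggiero V, Toraldo G, et al. On the steplength selection in gradient methods for unconstrained optimization. Appl Math Comput. 2018;318:176–195.

[12] Young D. On Richardson's method for solving linear systems with positive definite matrices. J Math and Phys. 1953;32:243–255.

[13] Forsythe GE. On the asymptotic directions of the s-dimensional optimum gradient method. Numer Math. 1968;11:57–76.

[14] Jenkinson O. Ergodic optimization. Discrete Contin Dyn Syst. 2006;15(1):197–224.

[15] Pronzato L, Zhigljavsky A. Gradient algorithms for quadratic optimization with fast convergence rates. Comput Optim Appl. 2011;50:597–617.

[16] Eremenko A, Yuditskii P. Comb functions. Contemp Math. 2012;578:99–118.

[17] Szegő G. Orthogonal polynomials. 4th ed. Providence (RI): American Mathematical Society; 1975.

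[18] Dai YH, Hager WW, Schittkowski K, et al. The cyclic Barzilai–Borwein method for unconstrained optimization. IMA J Numer Anal. 2006;26(3):604–627.
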